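# A Slack-Free Coupled Control Barrier Function Approach to Multi-Robot Conflict Resolution: Sharp Safety Margin and Clearing-Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robots whose corridors cross must take turns, and bounded braking forces them to settle the order in advance. For $N$ identical robots and one conflict zone, Rostomyan, Savla and Ioannou gave a locally Lipschitz quadratic programming (QP) controller whose safety guarantee relies on a slack variable and an enlarged margin. We keep their model and cost and replace the constraints by a state-dependent box. For a strictly convex cost and a locally Lipschitz nominal controller, the new QP is feasible without slack and has a locally Lipschitz solution. Its invariant set is the largest that can be kept safe for all $N$, among sets that confine all robots but one to a common set of states. This gives the least margin enlargement that works for all $N$. From this set every robot crosses unless two robots tie, which happens only for a null set of initial states. No locally Lipschitz feedback that keeps the set invariant can remove all deadlocks. We bound the clearing time explicitly. For robots queued at a sufficiently small spacing $\eta\le\eta_0/N^2$ and for large $L$, the least clearing time over all $L$-Lipschitz feedbacks that keep the set invariant is $\Theta\big(N+(N/L)\ln(1/\eta)\big)$.

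## I. INTRODUCTION

A warehouse crossing can hold one robot at a time. Its controller should prevent collisions, give up little floor space, and get every robot through quickly. It should also be Lipschitz in the state, so that the closed-loop motion is well defined.

Rostomyan, Savla and Ioannou [1] treat this problem with a control barrier function (CBF) QP [2] whose cost contains a *yielding matrix*. They obtain Lipschitz continuity by relaxing the barrier constraint with a slack. Their invariance theorem then requires the desired margin $\tilde d$ to be enlarged to some $d_0$ satisfying an inequality that involves the largest slack. That slack itself depends on $d_0$, and the inequality is not shown to be solvable. Their deadlock result excludes equilibria for certain yielding matrices, but does not show that every robot crosses.

The combinatorial CBFs of Ong et al. [3] enforce "at least $r$ of $p$" specifications exactly by comparing each barrier with an order statistic; see also [4]. We borrow this idea. The continuous controller of [3] requires strict feasibility, as does the locally Lipschitz controller for intersecting paths in [5]. Strict feasibility fails on the boundary of our invariant set, where full braking can be the only safe input.

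Gregoire, Bonnabel and de La Fortelle [6] prove safety and liveness under bounded acceleration, using assigned priorities and a sampled bang-bang law. Brake-safe states and robustness to extra braking come from their work. The least restrictive supervisors of [7] are also switching controllers. Deriving liveness from the instability of a tie is the approach of [8], whose two-agent analysis has no input bounds. The fact that a continuous device cannot always decide a tie is the classical arbiter problem [9], [10]. Proposition 2 adapts that argument, and Theorem 4 is an $N$-robot counterpart of the familiar logarithmic resolution time of an arbiter.

We make three contributions, for a QP with the cost of [1] and new constraints. We assume only that the cost is strictly convex and the nominal controller is locally Lipschitz. First, the slack is removed while Lipschitz continuity is retained (Theorem 1). Second, the implicit margin condition of [1, Theorem 2] is replaced by unconditional invariance of an explicit set, which is maximal in the sense stated in the abstract (Theorem 2). Third, we determine exactly when all robots cross and bound the time this takes (Theorem 3). On tightly spaced queues, the bound has optimal order among Lipschitz feedbacks that keep the same set invariant (Theorem 4).

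## II. PRELIMINARIES

### A. Notation

We write $[x]_+=\max\{x,0\}$. Norms are Euclidean, and $\mathbf 1$ is the vector of ones. Differential inequalities hold almost everywhere. Throughout, $N\ge2$.

### B. Background

We use the scalar comparison principle and the following consequence of Grönwall's inequality.

**(G)** If $x$ is absolutely continuous, $x(0)\ge0$, and $\dot x\ge-C|x|$ wherever $x<0$, then $x\ge0$ at all later times.

The controller of [1] uses a smooth barrier $h_0$ with margin $d_0$, smoothing factor $\kappa$ and gain $\gamma_0$. Let $\delta_m$ bound its slack on the operating domain. Theorem 2 of [1] states that $\{h_0\ge-\delta_m/\gamma_0\}$ is safe and invariant if $d_0^2\ge\tilde d^2+\delta_m/\gamma_0$. We use this only for comparison.

## III. PROBLEM FORMULATION

*Kinematic model:* As in [1], each robot follows its own straight corridor through the origin. Its state $\xi_i=(s_i,v_i)$ consists of its signed position and its speed, and $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$. A command $u_i\in[u_m,u_M]$, with $u_m<0<u_M$, is applied after the low-speed correction $\tilde u_i=\max\{u_i,-\tau v_i\}$, where $\tau>0$. With $a=|u_m|$,

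$$\dot s_i=v_i,\qquad \dot v_i=\tilde u_i,\qquad -\min\{a,\tau v_i\}\le\tilde u_i\le u_M. \tag{1}$$

Measurable inputs satisfying (1) are *admissible*. The lower bound is *full braking*, and a robot *fails* if it brakes fully from some time on. Let $b\in(0,a]$ be the deceleration used in the safety specification, written $|u_b|$ in [1]. Fix any speed limit $V\ge b/\tau$ and put $\mathcal X=(\mathbb R\times[0,V])^N$.

*Safety specifications:* The set $S_{sf}(d)$ consists of the states at which $|s_i|<d+v_i^2/(2b)$ for at most one $i$. The state must remain in $S_{sf}(\tilde d)$ for a given $\tilde d>0$.

The stopping distance under full braking is

$$\rho(v)=\int_0^v\max\{1/\tau,\ r/a\}\,dr,$$

because $v/\rho'(v)=\min\{a,\tau v\}$. Define the entry margin, exit margin and *gap* by

$$f_i=-s_i-\tilde d-\frac{v_i^2}{2b},\qquad e_i=s_i-\tilde d-\frac{v_i^2}{2b},\qquad g_i=-s_i-\tilde d-\rho(v_i).$$

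Put $\sigma=b/(2\tau^2)$ and $\ell=2\tilde d+\rho(V)+V^2/(2b)$. The difference $f_i-g_i=\rho(v_i)-v_i^2/(2b)$ increases up to $v_i=b/\tau$, where it equals $\sigma$, and is nonincreasing afterwards. Hence, on $\mathcal X$,

$$f_i\le g_i+\sigma,\qquad -\ell\le g_i+e_i\le-2\tilde d. \tag{2}$$

For $A\subset\mathbb R\times[0,V]$, let $\mathcal C_N(A)$ be the set of states in $\mathcal X$ with at most one robot outside $A$. Each $S_{sf}(d)\cap\mathcal X$ has this form. Define

$$h_i=h(\xi_i)=\max\{\min\{f_i,g_i\},\,e_i\},\qquad \mathcal C=\mathcal C_N(\{h\ge0\}).$$

Since $h_i\ge0$ implies $f_i\ge0$ or $e_i\ge0$, we have $\mathcal C\subset S_{sf}(\tilde d)$.

*Deadlock-free operation:* Robot $i$ has *cleared* if $e_i\ge0$. The *clearing time* $T\in[0,\infty]$ is the first time at which all robots have cleared. As in [1], $\mathcal J_D$ is the set of closed-loop equilibria at which no robot has cleared.

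*Problem Statement:* Given a nominal controller $\mathbf u_0(\boldsymbol\xi)$, a yielding matrix $Q$ and $\nu\in(0,1)$, the cost of [1] is, up to a term independent of $\mathbf u$, equal to $\frac12\mathbf u^\top H\mathbf u+l^\top\mathbf u$, where

$$H=\nu I+\tfrac{1-\nu}{2}(Q+Q^\top),\qquad l=-\nu\mathbf u_0+\tfrac{1-\nu}{2}u_m(Q-Q^\top)\mathbf 1 .$$

We assume throughout that $H\succ0$ and that $\mathbf u_0$ is locally Lipschitz. We seek constraints under which the minimizer is locally Lipschitz, keeps $\mathcal C$ invariant, and gives a small clearing time.

## IV. PROPOSED CONTROLLER

Choose a progress speed $c\in(0,V]$ and a length $\epsilon>0$. Set

$$c_0=\min\Big\{c,\frac{u_M}{\tau},\frac b\tau,\frac{a-b}{\tau}\Big\},\qquad \gamma=\frac{c_0}{2\epsilon^2},\qquad \bar w=V+u_M\rho'(V),$$

omitting the last entry of $c_0$ if $b=a$. Choose a gain

$$\lambda\ge\max\{2c_0/\epsilon,\ \bar w/(2\tilde d)\}.$$

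In particular, $\lambda\ge4\gamma\epsilon$. The robots are coupled through

$$y_i=[h_i]_+,\qquad m_i=\min_{j\ne i}y_j,\qquad w_i=\gamma[g_i]_+^2+\lambda[m_i-g_i]_+ . \tag{3}$$

Here $w_i$ is the rate at which robot $i$ may use up its gap. Its first term makes waiting robots approach the zone slowly. Its second term amplifies the lead of the robot in front.

Write $z_i=-\dot g_i=v_i+\rho'(v_i)\tilde u_i$. The input that produces the rate $z$ is $\pi_i(z)=(z-v_i)/\rho'(v_i)$, and $\pi_i(0)$ is full braking. Define

$$
\begin{aligned}
E_i&=\max\Big\{\pi_i(c_0),\ -b+\frac b\epsilon\max\{|f_i|,m_i\}\Big\},\\
\bar u_i&=\min\Big\{u_M,\ \tau(V-v_i),\ b+\frac b\epsilon|e_i|,\ E_i,\ \pi_i(w_i)\Big\},\\
\underline u_i&=\min\{\bar u_i,\ \pi_i(c)\}.
\end{aligned}
$$

The last three entries of $\bar u_i$ are barrier conditions for $e_i$, $f_i$ and $g_i$. The lower bound prevents the cost from holding back a robot that is free to move. The controller is

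$$\mathbf u(\boldsymbol\xi)=\arg\min_{\mathbf u}\ \tfrac12\mathbf u^\top H\mathbf u+l^\top\mathbf u\quad\text{s.t.}\quad \underline u_i\le u_i\le\bar u_i,\quad i=1,\dots,N. \tag{4}$$

**Proposition 1.** *The QP (4) has a unique solution at every state in $\mathcal X$. This solution is admissible, so the low-speed correction leaves it unchanged, and*

$$0\le\min\{w_i,c_0\}\le z_i\le w_i. \tag{5}$$

*Proof:* The box is nonempty by construction, and $H\succ0$. Since $\rho'\ge1/\tau$ and $c_0\le\min\{V,u_M/\tau,b/\tau\}$, each of the first four entries of $\bar u_i$ is at least $\pi_i(c_0)$. Therefore

$$\pi_i(0)\le\pi_i(\min\{w_i,c_0\})\le\underline u_i\le\bar u_i\le\min\{u_M,\pi_i(w_i)\}.\qquad\blacksquare$$

**Local Lipschitz continuity:** Because the feasible set is a box, no constraint qualification is needed. Let $\mu$ and $\Lambda$ be the smallest and largest eigenvalues of $H$.

**Theorem 1.** *There is a constant $C$, depending only on $a,b,u_M,\tau,V,\tilde d,c,\epsilon$, such that on $\mathcal X$*

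$$\|\mathbf u(\boldsymbol\xi)-\mathbf u(\boldsymbol\xi')\|\le\frac{\nu}{\mu}\|\mathbf u_0(\boldsymbol\xi)-\mathbf u_0(\boldsymbol\xi')\|+\frac{\Lambda}{\mu}\,C\lambda\,\|\boldsymbol\xi-\boldsymbol\xi'\|.$$

*Closed-loop solutions starting in $\mathcal X$ are unique, exist for all $t\ge0$, and remain in $\mathcal X$.*

*Proof:* On $\mathcal X$, the functions $e_i,f_i,g_i,y_i,m_i$ have a common Lipschitz constant $K$ independent of $N$. Since $\pi_i(\bar w)\ge u_M$, we may replace $w_i$ by $\min\{w_i,\bar w\}$ in $\bar u_i$. We have

$$
\begin{aligned}
\min\{w_i,\bar w\}&=\min\big\{\bar w,\ \gamma[g_i]_+^2+\lambda[-g_i]_++\lambda\,[m_i-\max\{0,g_i,e_i\}]_+\big\},\\
\max\{|f_i|,m_i\}&=|f_i|+[m_i-|f_i|]_+ .
\end{aligned}
$$

The first identity is immediate if $e_i\le0$. If $e_i>0$, then $g_i\le-2\tilde d$ and both sides equal $\bar w$.

Only the two brackets containing $m_i$ involve other robots. Because $y_i\le\max\{0,g_i,e_i\}$ and $y_i\le|f_i|$, they vanish unless $y_i<m_i$, which holds for at most one $i$. Each of the two vectors formed by these brackets is therefore $2\sqrt2K$-Lipschitz. The remaining terms depend on a single robot. Moreover, $\min\{\bar w,\gamma[g]_+^2\}$ and $1/\rho'(v)$ are bounded and Lipschitz. Hence $\bar{\mathbf u}$ and $\underline{\mathbf u}$ are $(C\lambda/2)$-Lipschitz for a suitable $C$.

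The minimizer equals the projection of $\mathbf u-(H\mathbf u+l)/\Lambda$ onto the box. This projection clips each coordinate, so it is nonexpansive in its argument and in each bound. Writing $\delta$ for the difference between values at the two states, we get

$$\|\delta\mathbf u\|\le(1-\mu/\Lambda)\|\delta\mathbf u\|+\|\delta l\|/\Lambda+\|\delta\underline{\mathbf u}\|+\|\delta\bar{\mathbf u}\|.$$

Rearranging proves the estimate. The last assertion follows because the feedback is locally Lipschitz, bounded, and satisfies $-\tau v_i\le u_i\le\tau(V-v_i)$. ∎

**Forward invariance guarantees:** The next theorem replaces [1, Theorem 2].

**Theorem 2.**

1. *Every admissible input with $\tilde u_i\le\bar u_i(\boldsymbol\xi)$ for all $i$ keeps $\mathcal C$ forward invariant. This includes the controller (4), with any number of robots failing at any times.*
2. *Suppose $A\subset\mathbb R\times[0,V]$ is not contained in $\{h\ge0\}$. For all large $N$, the set $\mathcal C_N(A)$ contains a state from which every admissible input violates $S_{sf}(\tilde d)$. If one robot may fail, safety cannot be guaranteed on $\mathcal C_N(A)$ for any $N\ge2$.*
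3. *For $d_0\ge\tilde d$, safety can be maintained from every state of $S_{sf}(d_0)\cap\mathcal X$, for every $N$, if and only if*
$$d_0\ge\tilde d+\frac{b}{2\tau^2}.$$
*In that case $S_{sf}(d_0)\cap\mathcal X\subset\mathcal C$.*

*Proof:* 1) The speeds stay in $[0,V]$. Also $\dot e_i=v_i(1-\tilde u_i/b)\ge-V|e_i|/\epsilon$, so by (G) a cleared robot stays cleared.

We next show that

$$f_i<g_i\ \Longrightarrow\ v_i>2b/\tau\ \text{ and }\ \pi_i(c_0)\le-b. \tag{6}$$

Since $\rho(v)\ge\max\{v/\tau,v^2/(2a)\}$, the hypothesis gives $v_i>2b/\tau$ and $b<a$. If $v_i\le a/\tau$, then $v_i-b\rho'(v_i)=v_i-b/\tau\ge b/\tau$. Otherwise $v_i-b\rho'(v_i)=v_i(1-b/a)\ge(a-b)/\tau$. In both cases $v_i-b\rho'(v_i)\ge c_0$, which proves (6).

Let $p_i=\min\{f_i,g_i\}$. Suppose a trajectory starts in $\mathcal C$ and has $h_i(t_1),h_j(t_1)<0$ with $i\ne j$. Neither robot has cleared on $[0,t_1]$, so $\max\{p_i,p_j\}$ is nonnegative at time $0$ and negative at $t_1$. Let $t_2$ be its last zero before $t_1$, say with $p_i(t_2)=0$.

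On $(t_2,t_1]$ we have $p_i<0$ and $y_j=0$, hence $m_i=0$. At almost every time with $p_i=g_i$,
$$\dot p_i=\dot g_i\ge-w_i=-\lambda|p_i|.$$
Where $p_i=f_i<g_i$, (6) gives $E_i=-b+b|f_i|/\epsilon$, so
$$\dot p_i=-v_i(1+\tilde u_i/b)\ge-V|p_i|/\epsilon.$$
By (G), $p_i(t_1)\ge0$, a contradiction. Failures are covered because $\pi_i(0)\le\bar u_i$.

2) Take $x=(s,v)\in A$ with $h(x)<0$ and start every robot at $x$. If $f(x)<0$, this state is already unsafe. Otherwise $s\le-\tilde d$ and $g(x)<0$. Under full braking the position tends to $s+\rho(v)>-\tilde d$, so it exceeds $-\tilde d$ at some time $t_1$ that depends only on $x$. By comparison, this holds under every admissible input.

Safety then forces at least $N-1$ robots to traverse $(-\tilde d,\tilde d)$ during disjoint parts of $[0,t_1]$. This requires $2\tilde d(N-1)\le t_1(V+u_Mt_1)$, which fails for large $N$.

For the second claim, place one failed robot at rest at the origin and the others at $x$. Either this state is unsafe, or a second robot is forced into $(-\tilde d,\tilde d)$.

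3) Let $A=\{|s|\ge d_0+v^2/(2b)\}$. If $d_0\ge\tilde d+\sigma$, each point of $A$ has $e\ge0$ or $f\ge\sigma$, and so has $h\ge0$ by (2). Part 1 applies. If $d_0<\tilde d+\sigma$, the point $(-d_0-\sigma,\ b/\tau)\in A$ has $g<0$ and $e<0$. Part 2 applies. ∎

**Deadlock-free operation:** The requirement $\mathcal J_D=\varnothing$ of [1] has to be relaxed. For $B>\tilde d$, let $\mathcal I_B$ be the set of states in which some robot lies in $[-B,0)\times[0,V]$ and all the others rest at $-B$. Note that $\mathcal I_B\subset\mathcal C$.

**Proposition 2.** *If an admissible, locally Lipschitz feedback keeps all trajectories from $\mathcal I_B$ in $S_{sf}(\tilde d)$, then $\mathcal J_D\ne\varnothing$.*

*Proof:* Let $O_i\subset\mathcal I_B$ consist of the initial states for which, at some time, $s_i>0$ and all other positions are negative. These sets are relatively open by continuous dependence. They are disjoint because positions are nondecreasing. Each is nonempty: start robot $i$ at speed $V$ close enough to the origin. Since $\mathcal I_B$ is connected, some state lies in no $O_i$.

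From that state no robot passes the origin. Indeed, at the infimum of the times with $\max_is_i>0$, one robot would be at $0$, and safety would put the others at or behind $-\tilde d$. The initial state would then lie in some $O_i$.

The positions therefore converge to nonpositive limits. The speeds are integrable and Lipschitz in time, so they tend to zero. The limit of a convergent trajectory is an equilibrium, and this one lies in $\mathcal J_D$. ∎

**Remark 1.** On $\mathcal I_B$, the log-sum-exp barrier of [1] satisfies $h_0\ge B^2-d_0^2-\kappa^{-1}\ln(N(N-1))$, which is nonnegative for large $B$. Thus the invariance asserted in [1, Theorem 2] and the conclusion $\mathcal J_D=\varnothing$ of [1, Proposition 3] cannot both hold on an operating domain containing such an $\mathcal I_B$.

We now analyze (4). By (5), gaps never increase, and a gap above $\epsilon$ decreases at rate at least $\gamma\epsilon^2=c_0/2$. The first time $t_0$ at which all gaps are at most $\epsilon$ therefore satisfies

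$$t_0\le\frac2{c_0}\max_i\,[g_i(0)]_+ . \tag{7}$$

Let $\phi(t,x)=x/(1+\gamma t[x]_+)$ be the flow of $\dot x=-\gamma[x]_+^2$, and put

$$T_b=\frac{2V}{b},\qquad T_c=\frac{3\epsilon+\sigma+c/\lambda+c/\tau}{c_0}+\frac{2\ell}{c}.$$

**Lemma 1.** *The following hold under (4).*

1. *If $g_i(0)\le\epsilon$, then $g_i(t)\le\phi(t,g_i(0))$ for all $t\ge0$.*
2. *Let $i\ne j$ and $[g_i(0)]_+\le g_j(0)\le\epsilon$. Until robot $i$ clears, $g_j(t)=\phi(t,g_j(0))$. At those times with $t\ge T_b$, also $y_j=g_j$.*
3. *If $g_i(0)\le\epsilon$ and $w_i\ge c_0$ for all $t\ge0$, then $e_i\ge2\epsilon$ for all $t\ge T_c$.*

*Proof:* 1) When $g_i\le\epsilon$, both $w_i$ and $c_0$ are at least $\gamma[g_i]_+^2$. Apply (5) and comparison.

2) Let $\varphi(t)=\phi(t,g_j(0))\ge0$. By part 1, $g_i,g_j\le\varphi$. While robot $i$ has not cleared, $m_j\le y_i\le[g_i]_+\le\varphi$. Hence $w_j\le\gamma\varphi^2+\lambda(\varphi-g_j)$, and
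$$\tfrac{d}{dt}(g_j-\varphi)\ge-\lambda|g_j-\varphi|.$$
By (G), $g_j=\varphi$.

It follows that $z_j\le c_0/2\le b/(2\tau)$. Whenever $v_j\ge b/\tau$, we then have $\dot v_j\le-\frac12\min\{a,\tau v_j\}\le-b/2$. So $v_j\le b/\tau$ for $t\ge T_b$. By (6) and (2), $f_j\ge g_j\ge0>e_j$, and thus $y_j=g_j$.

3) After time $(3\epsilon+\sigma+c/\lambda)/c_0$ we have $g_i\le-2\epsilon-\sigma-c/\lambda$. From then on, $w_i\ge c$ and $f_i\le-2\epsilon$. Thus $E_i\ge b$, and since $\tau(V-v_i)\ge\pi_i(c)$,
$$u_i\ge\min\{\tau c_0,\ \pi_i(c)\}.$$
For $v_i\le c/2$ we have $\pi_i(c)\ge\min\{\tau c/2,a\}\ge\tau c_0/2$. After a further time $c/(\tau c_0)$, therefore, $v_i\ge c/2$ permanently, and $z_i\ge\min\{v_i+c_0,c\}\ge c/2$. After a further $2\ell/c$ we have $g_i\le-\ell-2\epsilon$, and (2) gives $e_i\ge2\epsilon$. ∎

Label the $n$ robots that have not cleared at $t_0$ so that $g_1(t_0)\le\dots\le g_n(t_0)$. Define their separations by

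$$\Delta_k=\min\{\epsilon,\ g_{k+1}(t_0)-g_k(t_0)\},\qquad 1\le k<n .$$

**Theorem 3.** *Let $\boldsymbol\xi(0)\in\mathcal C$, and let all robots follow (4). Then $T<\infty$ if and only if every $\Delta_k$ is positive. In that case robots $1,\dots,n$ clear in this order, and*

$$T\le t_0+\Big(1+\frac1N\Big)\Big(T_b+NT_c+\frac2\lambda\sum_{k=1}^{n-1}\ln\frac{\epsilon N^4}{\Delta_k}\Big). \tag{8}$$

*The set $\Sigma\subset\mathcal C$ of initial states with $T=\infty$ has Lebesgue measure zero. The set $\mathcal C\setminus\Sigma$ is forward invariant and disjoint from $\mathcal J_D$.*

*Proof:* Measure time from $t_0$. An uncleared robot with negative gap has $h<0$, so $g_k(0)\ge0$ for $k\ge2$.

*Ties.* Suppose $\Delta_k=0$. Lemma 1(2) applies to robots $k$ and $k+1$ in both orders. Their gaps remain equal and nonnegative until one of them clears. Clearing requires a gap of at most $-2\tilde d$, so neither ever clears.

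*Successive crossings.* Suppose all $\Delta_k>0$. By Lemma 1(2), no robot clears before its predecessors. A cleared robot has $w_i\ge2\lambda\tilde d\ge c_0$. By Lemma 1(3), robots that have cleared at time $0$ satisfy $e_i\ge2\epsilon$ from time $T_c$ on.

Put $S_0=T_b+T_c$ if $n<N$, and $S_0=T_b$ if $n=N$. For $1\le k\le n$, set

$$S_k=S_{k-1}+\theta_k+T_c,\qquad \theta_k=\frac2\lambda\ln\frac{\epsilon(1+\gamma\epsilon S_{k-1})^2}{\Delta_k}\ \ (k<n),\qquad\theta_n=0 .$$

We prove by induction that $e_k\ge2\epsilon$ from time $S_k$ on. By Lemma 1(3), it suffices to show that $w_k\ge c_0$ for $t\ge S_{k-1}+\theta_k$. This holds once robot $k$ has cleared, so consider times $t\ge S_{k-1}$ before it clears. At these times its predecessors and the initially cleared robots have $y\ge2\epsilon$.

If $k=n$, then $m_k\ge2\epsilon$, so $w_k\ge\lambda\epsilon\ge c_0$.

If $k<n$, Lemma 1(2) gives $y_j=g_j=\phi(t,g_j(0))$ for all $j>k$. Hence $m_k=g_{k+1}$. Put $D=g_{k+1}-g_k$. Since $\partial_x\phi\ge(1+\gamma\epsilon t)^{-2}$ for $x\le\epsilon$, Lemma 1(1) gives

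$$D(t)\ge\Delta_k(1+\gamma\epsilon t)^{-2}>0 .$$

Thus $w_k=\gamma[g_k]_+^2+\lambda D$. We also have
$$\gamma\big(g_{k+1}^2-[g_k]_+^2\big)\le2\gamma\epsilon D\le\lambda D/2,\qquad \gamma g_{k+1}^2\le c_0/2.$$
With (5), these give

$$\dot D\ge\min\{w_k,c_0\}-\gamma g_{k+1}^2\ge\tfrac12\min\{\lambda D,c_0\}.$$

So $D$ increases, and it grows at exponential rate at least $\lambda/2$ until it reaches $c_0/\lambda\le\epsilon$. This takes at most time $\theta_k$. Afterwards $w_k\ge\lambda D\ge c_0$, which completes the induction.

*Summation.* Use $S_{k-1}\le S_n$, $4\gamma\epsilon\le\lambda$, and $\ln(1+x)\le2\ln N+x/N^2$ for $x\ge0$. Then

$$S_n\le T_b+NT_c+\frac2\lambda\sum_{k=1}^{n-1}\ln\frac{\epsilon N^4}{\Delta_k}+\frac{N-1}{N^2}S_n .$$

Since $(N-1)/N^2\le1/(N+1)$, this proves (8).

*The exceptional set.* Return to the original clock and let $\Phi_t$ be the closed-loop flow. The set $Z=\bigcup_{i<j}\{g_i=g_j\}$ is a finite union of graphs, so it is null. Ties persist, so $\Sigma\subset\bigcup_{t\in\mathbb N}\Phi_t^{-1}(Z)$. By Theorem 1 and Grönwall's inequality in reverse time, the restriction of $\Phi_t$ to a bounded set has a Lipschitz inverse on its image. Lipschitz maps preserve null sets, so $\Sigma$ is null. The last assertion holds because $\mathcal C\setminus\Sigma$ is exactly the set of states in $\mathcal C$ from which all robots clear. ∎

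**Remark 2.** The quadratic term in (3) matters. Replace it by the customary linear term $\gamma'[g_i]_+$, with $0<\gamma'\epsilon\le c_0$. Start from rest with gaps $k\eta$, where $N\eta\le\min\{\epsilon,2\tilde d\}$, and let robot $k$ clear at time $T_k$. For $k\le N-2$, the proof of Lemma 1(2) shows that $D=g_{k+2}-g_{k+1}$ equals $\eta\exp(-\gamma'T_k)$ at time $T_k$ and then satisfies $\dot D\le\lambda D$ until $T_{k+1}$. Since $D(T_{k+1})\ge2\tilde d$, we get $T_{k+1}\ge(1+\gamma'/\lambda)T_k$. The clearing time is then exponential in $N$.

**Remark 3.** Under full braking, $g_i$ is constant and $e_i$ is nondecreasing. By (6), $f_i$ is nondecreasing whenever $f_i<g_i$. A robot that fails with $y_i\ge2\epsilon$ therefore keeps $y_i\ge2\epsilon$, which is all the induction above needs of it. If all failures are of this kind, the tie criterion and (8) hold for the remaining robots. Here $t_0$ is the first time after the last failure at which their gaps are at most $\epsilon$.

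One short randomized interval breaks ties, including those caused by perfect symmetry, and gives a bound free of the separations.

**Corollary 1.** *Let $\boldsymbol\xi(0)\in\mathcal C$, and suppose that all uncleared robots but at most one have gap at least $g_*>0$. Fix $\bar t$ at least as large as the right side of (7), and any $T_p>0$. Apply $u_i=\pi_i(\omega_i\gamma[g_i]_+^2)$ on $[\bar t,\bar t+T_p]$, with $\omega_i$ independent and uniform on $[0,1]$, and apply (4) at all other times. Then the state stays in $\mathcal C$, and $\mathbb E\,T$ satisfies (8) with $t_0=\bar t+T_p$, $n=N$, and each $\Delta_k$ replaced by $\Delta_*/3$, where*

$$\Delta_*=\min\{\epsilon,\ \gamma T_p\,\phi(\bar t+T_p,g_*)^2/N^2\}.$$

*For fixed $\bar t$, $T_p$ and $g_*$, this gives $\mathbb E\,T=O(N+N\ln N/\lambda)$.*

*Proof:* On the randomized interval, $0\le z_i\le\min\{w_i,c_0\}$. The input is thus admissible and at most $\bar u_i$, so Theorem 2(1) applies.

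Consider two robots that have not cleared at $\bar t$, and let $M$ be their larger gap. While $M>0$, a robot $j$ attaining it has $m_j\le g_j$, so $\dot M\ge-\gamma M^2$. Hence one of the two, say $j$, has $g_j(\bar t)\ge\phi(\bar t,g_*)$.

Its gap after the interval is $\phi(\omega_jT_p,g_j(\bar t))$. This decreases in $\omega_j$ at rate at least $\gamma T_p\,\phi(\bar t+T_p,g_*)^2\ge N^2\Delta_*$, while the other gap does not depend on $\omega_j$.

Let $\Delta$ be the smallest separation after the interval, with $\Delta=\epsilon$ if there is none. A union bound over pairs gives $\mathbb P(\Delta\le x)\le x/\Delta_*$ for $x<\Delta_*$. So $\Delta>0$ almost surely, and $\mathbb E\ln(\Delta_*/\Delta)\le1<\ln3$. Take expectations in (8). ∎

The last result shows that the logarithm in (8) must, in general, be paid $N-1$ times.

**Theorem 4.** *Start robot $k$ at rest at $s_k=-\tilde d-k\eta$, with $\eta>0$. Every admissible feedback that is $L$-Lipschitz on $\mathcal X$ and keeps $\mathcal C$ forward invariant has*

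$$T\ge\max\Big\{\frac{2N\tilde d}{V},\ \frac{N-1}{L+1}\ln\frac{\tilde d}{N\eta\sqrt{1+\tau^2}}\Big\}. \tag{9}$$

*There are $L_0,\eta_0>0$ such that, for $L\ge L_0$ and $\eta\le\eta_0/N^2$, the infimum of $T$ over these feedbacks is*

$$\Theta\Big(N+\frac NL\ln\frac1\eta\Big).$$

*All constants depend only on $a,b,u_M,\tau,V,\tilde d$.*

*Proof:* The robots traverse $(-\tilde d,\tilde d)$ one at a time, at speed at most $V$. This gives the first bound.

Let $o=(-\tilde d,0)$. We claim that $\tilde u_i=0$ whenever $\xi_i=\xi_j=o$ for some $j\ne i$ and all other robots have $h\ge0$. Move robot $j$ slightly forward. The new state is in $\mathcal C$ and has $h_j<0$. A positive $\tilde u_i$ there would immediately make $h_i<0$ as well, and admissibility gives $\tilde u_i\ge0$. So $\tilde u_i=0$ there, and the claim follows by continuity.

Assume $T<\infty$ and put $r=N\eta\sqrt{1+\tau^2}$. Positions never decrease. Hence a robot with $g_i\ge0$ has $|s_i+\tilde d|\le N\eta$ and $v_i/\tau\le\rho(v_i)\le N\eta$, and so lies within distance $r$ of $o$.

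Let $t_i^+$ be the first time at which $e_i\ge0$, and let $t_i^-$ be the last earlier time at which $\min\{f_i,g_i\}\ge0$. On $(t_i^-,t_i^+)$ we have $h_i<0$, so these intervals are disjoint. Let robot $j$ have the last interval, and fix $i\ne j$.

During the interval of robot $i$, all other robots have $h\ge0$. Robot $j$ has not yet cleared, so $g_j\ge0$. Put $x=\|\xi_i-o\|$, and compare the current state with the one obtained by moving robots $i$ and $j$ to $o$. The claim gives $|\tilde u_i|\le L(x+r)$, and therefore

$$\dot x\le v_i+|\tilde u_i|\le(L+1)(x+r).$$

Since $x(t_i^-)\le r$ and $x(t_i^+)\ge2\tilde d$, the interval has length at least $\ln(\tilde d/r)/(L+1)$. Summing over $i\ne j$ proves (9).

For the upper bound, use (4) with $Q=0$, $\mathbf u_0=0$, $c=V$, $\epsilon=\tilde d$ and $\lambda=L/C$. This gain is allowed for large $L$, and the feedback is $L$-Lipschitz by Theorem 1. For small $\eta_0$ we have $t_0=0$, $\Delta_k=\eta$, and

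$$\ln(\epsilon N^4/\eta)\le3\ln(1/\eta),\qquad \ln(\tilde d/r)\ge\tfrac12\ln(1/\eta).$$

Since $T_c$ is bounded uniformly in $\lambda$, the bounds (8) and (9) have the stated order. ∎

The same proof shows that (4) attains this order for any $Q$ and globally Lipschitz $\mathbf u_0$. The constants then also depend on $\Lambda/\mu$ and $\nu\operatorname{Lip}(\mathbf u_0)/\mu$.

## V. NUMERICAL EXAMPLE

The figures below are evaluations of the proved bounds; no simulation is reported. Take the parameters of [1]: $a=3.4$, $u_M=3$ and $b=1.02$ m/s². Let $\tau=34$ s⁻¹, the smallest value allowed there.

The sharp margin enlargement is $\sigma\approx0.44$ mm. Within $\mathcal X$, the sets $\mathcal C$ and $S_{sf}(\tilde d)$ agree at every state where no robot has speed strictly between $0$ and $0.06$ m/s. For comparison, the simulations of [1] use $d_0=4$ m in a geometry that requires only $\tilde d>\sqrt2$ m.

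With $\tilde d=1.5$ m, $V=4$ m/s, $c=2$ m/s, $\epsilon=0.02$ m and $\lambda=20$ s⁻¹, we get $T_c\approx20.5$ s. For ten robots with separations as small as $10^{-6}$ m, each term $(2/\lambda)\ln(\epsilon N^4/\Delta_k)$ in (8) is below $2$ s.

## VI. CONCLUSION

For a single conflict zone, the cost of [1] can be minimized under hard constraints by a locally Lipschitz feedback. Its invariant set is maximal among the sets $\mathcal C_N(A)$, and the least margin enlargement valid for all fleet sizes is $b/(2\tau^2)$. All robots cross from every initial state in this set outside a null set, which cannot be made empty under locally Lipschitz feedback. The clearing-time bound has optimal order on tightly spaced queues. Shared corridors and networks of conflict zones are not covered.

## REFERENCES

[1] G. Rostomyan, K. Savla, and P. A. Ioannou, "A coupled control barrier function approach to deadlock-free multi-robot conflict resolution," arXiv:2611.16218, 2026.

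[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[3] P. Ong, H. Lee, T. G. Molnar, D. Panagou, and A. D. Ames, "Combinatorial control barrier functions: Nested Boolean and p-choose-r compositions of safety constraints," arXiv:2509.10716, 2025.

[4] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, "SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints," arXiv:2604.03536, 2026.

[5] H. Tariq and A. Akhtar, "Decentralized safe path following for multiple quadrotors on intersecting paths with theoretical guarantees," arXiv:2610.00208, 2026.

[6] J. Gregoire, S. Bonnabel, and A. de La Fortelle, "Robust multirobot coordination using priority encoded homotopic constraints," arXiv:1306.0785, 2013.

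[7] A. Colombo and D. Del Vecchio, "Least restrictive supervisors for intersection collision avoidance: A scheduling approach," *IEEE Trans. Autom. Control*, vol. 60, no. 6, 2015.

[8] M. Jankovic, M. Santillo, and Y. Wang, "Multiagent systems with CBF-based controllers: Collision avoidance and liveness from instability," *IEEE Trans. Control Syst. Technol.*, vol. 32, no. 2, 2024.

[9] L. Lamport, "Buridan's principle," *Foundations of Physics*, vol. 42, no. 8, pp. 1056–1066, 2012.

[10] M. Mendler and T. Stroup, "Newtonian arbiters cannot be proven correct," *Formal Methods in System Design*, vol. 3, 1993.
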